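# Counting the Peaks of Wastage in Two-class Multiserver-job Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiserver-job system under first-come-first-served (FCFS) scheduling, servers stand idle while a large job blocks the queue. With two job classes and exponential durations, the number of wasted servers at saturation is known in closed form. Plots show that it oscillates as the service rates vary, but the oscillation has not been characterized.

In this paper, we count its peaks. Suppose that $K$ large jobs fit into the system. We prove that wastage has at most $K-1$ peaks as a function of the service rate ratio, and at most $K$ peaks as a function of the class mix. Both bounds are attained.

We then consider systems in which jobs need $1$ or $m$ of $Km$ servers. For a fixed class mix and $m\to\infty$, we find the number of peaks in the rate ratio to leading order, uniformly in $K$. There is a sharp threshold at $K_c=\frac{4}{\pi^2}\bar m\ln m$, where $\bar m$ is the mean server need. Below the threshold, all $K-1$ peaks occur. Above it, adding servers destroys peaks. Their number falls to about $K_c/2$, and then recovers to about $5K_c/8$.

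## 1 Introduction

Jobs in computing clusters often hold many servers at once. Under FCFS, a job that does not fit holds up every job behind it, and the servers that it is waiting to collect go unused. The mean number of such servers in a saturated system is called the *wastage*. It determines how much load the cluster can carry.

An operator can change wastage by speeding up one class of jobs, or by changing the mix of jobs sent to the cluster. It therefore matters whether wastage responds monotonically, and if not, how many local optima there are.

### 1.1 Prior observations of oscillating wastage

Grosof, Harchol-Balter and Scheller-Wolf [1] solved the saturated system with two exponential classes, which need $n_1<n_2$ of the $n$ servers. Plotting their formula against the service rate ratio, they found strong oscillations in some systems and none in others. Two systems with $n/n_2=3$ showed similar patterns. They suggested that the dips disappear, leaving a monotone curve, when $n_1/p_2$ is comparable to $n_2$. Here $p_2$ is the fraction of jobs that are large.

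### 1.2 Our question

*How many peaks does wastage have?*

The formula of [1] does not answer this directly. It expresses wastage as a ratio of polynomials whose degree is roughly $n/n_1$. That could be in the thousands even when only three large jobs fit.

### 1.3 Novel Perspective: Wastage as a smoothed sawtooth

List the saturated states by the number of small jobs in service. Along this list, the number of idle servers is a sawtooth with $K=\lfloor n/n_2\rfloor$ teeth. Wastage is an average of the sawtooth, and changing a parameter moves the averaging window.

We show that this averaging never creates a peak. We then determine which teeth it erases. When the window covers many teeth, wastage splits into a slow trend and an exponentially small oscillation. A tooth survives when the oscillation is steeper than the trend.

### 1.4 Contributions

1. For every two-class exponential system, we bound the number of peaks by $K-1$ in the rate ratio and by $K$ in the class mix (Theorem 1). Both bounds are attained (Theorem 2).
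2. When $n_1$ divides $n_2$ and $n_2$ divides $n$, we derive the trend and the oscillation in the wide-window regime (Theorem 3).
3. For those systems, with $p_2$ fixed and $n_2/n_1\to\infty$, we count the peaks in the rate ratio to leading order, for every cluster size (Theorem 4).
4. For those systems, with the server needs and $p_2$ fixed, we show that wastage in a large enough cluster is never monotone in the rate ratio (Corollary 1).

### 1.5 Outline

Section 2 reviews prior work and Section 3 defines the model. Section 4 states our results, which are proven in Sections 5 to 8. Section 9 draws lessons, and Section 10 lists open questions.

## 2 Prior work

### 2.1 FCFS multiserver-job model

Rumyantsev and Morozov [2] found the stability region when all classes share one exponential service rate. The two-class product form of [1] allows distinct rates, and it is the only queueing result that our proofs use. Comte and Grosof [3] explain this product form through the structure of the transition graph. Olliaro et al. [4] give further exact and approximate two-class results, and Anggraito et al. [5] treat Coxian durations.

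Baccelli et al. [6] characterize the stability threshold for general workloads as a growth rate. They reproduce the two-class oscillations numerically, as an example of the model's complexity. We know of no earlier bound on the number of peaks.

### 2.2 Large systems

Grosof and Ayhan [7] derive throughput asymptotics when jobs need one server or all servers. This is the case $K=1$, which by Theorem 1 has no peak in the rate ratio. Hong and Wang [8] bound waiting times in many-server regimes. Their loads leave more spare capacity than FCFS can waste, so the shape of wastage plays no role.

### 2.3 Techniques

Theorem 1 is a variation-diminishing result in the tradition of Karlin [9]. Karp, Vishnyakova and Zhang [10] prove that ratios of series preserve unimodality, and they survey related rules, including multimodal ones. Our Lemma 1 is a rule of this type, and its proof uses the corner-cutting idea of Lane and Riesenfeld [11]. What is new in Theorem 1 is that the saturated system has the required structure in both parameters.

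Evaluating sums by residues, to expose small periodic terms, is a standard method [12]. Section 6 uses a summation-by-parts identity of the kind familiar from Stein's method.

## 3 System model

There are $n$ servers. Each job is independently of class $i\in\{1,2\}$ with probability $p_i>0$. A class $i$ job holds $n_i$ servers for an $\mathrm{Exp}(\mu_i)$ time, where $n_1<n_2\le n$. Jobs start in strict FCFS order. We write
$$r=\mu_2/\mu_1,\qquad K=\lfloor n/n_2\rfloor .$$

### 3.1 Saturated system

In the saturated system the queue never empties. There is one state for each number $a\in\{0,\dots,\lfloor n/n_1\rfloor\}$ of class 1 jobs in service. In state $a$, the numbers of class 2 jobs in service and of idle servers are
$$b_a=\lfloor (n-an_1)/n_2\rfloor,\qquad w_a=n-an_1-b_an_2 .$$
A state is *blocking* if $w_a\ge n_1$. Let $\chi(w)=p_2$ for $w\ge n_1$ and $\chi(w)=1$ otherwise, and let $\chi_a=\chi(w_a)$.

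Let $\nu_a=a\mu_1+b_a\mu_2$, and let $a(j)$ be the non-blocking state with $j$ class 2 jobs in service. By [1, Theorems 1 and 2], the time-average probability of state $a$ is
$$\mathfrak p_a\ \propto\ \frac{\chi_a\,p_1^a\,p_2^{b_a}}{\nu_a}\prod_{i=1}^a\frac{\nu_i}{i\mu_1}\prod_{j=1}^{b_a}\frac{\nu_{a(j)}}{j\mu_2}.$$
We have $b_{a+1}=b_a$ if $a$ is blocking, and $b_{a+1}=b_a-1$ otherwise. Taking ratios of consecutive terms gives the form that we use:
$$\mathfrak p_a\propto\chi_aF_a,\qquad F_{a+1}=R_aF_a,\qquad R_a=\frac{(1-\chi_a)a+\chi_a\,(p_1r/p_2)\,b_a}{a+1}.\tag{1}$$

The wastage is $W=E[w]=\sum_a\mathfrak p_aw_a$. By [1, Theorem 3], the stability threshold of the open system is $(n-W)/(p_1n_1/\mu_1+p_2n_2/\mu_2)$.

### 3.2 Peaks

For a real sequence or function $f$, let $\mathrm{pk}(f)$ be the largest $k$ for which there are points $z_0<\dots<z_{2k}$ with
$$f(z_0)<f(z_1)>f(z_2)<\dots>f(z_{2k}).$$
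We call this the number of *peaks*. For a rational function such as $W$, it is the number of strict local maxima. A limit approached at the end of the domain is not a peak.

For instance, in the 3-10-30 system of [1], where $(n_1,n_2,n)=(3,10,30)$, the sequence $w=(0,7,4,1,8,5,2,9,6,3,0)$ has three peaks.

### 3.3 Divisible systems

A system is *divisible* if $n_1$ divides $n_2$ and $n_2$ divides $n$. We then count servers in units of $n_1$, so that $n_1=1$, $n_2=m\ge2$ and $n=Km$. Let $\bar m=p_1+mp_2$ be the mean server need.

In a divisible system we replace $r$ by
$$\beta=\frac{Kmp_2}{mp_2+p_1r}\in(0,K).$$
This is the mean number of class 2 jobs that would be in service if nothing were wasted. It decreases in $r$, so peaks in $r$ and peaks in $\beta$ correspond. Define the following functions of $\beta$:
$$\gamma=K-\beta,\qquad \xi=\frac1\beta,\qquad \eta=\frac1\gamma,\qquad \theta=\xi+\eta,\qquad \alpha=\frac{\xi}{\theta}=\frac\gamma K,$$
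$$L=\frac1\theta=\frac{\beta\gamma}{K},\qquad v=\frac L{\bar m},\qquad \varphi=\beta+\frac\alpha2 .$$
The quantity $v$ will act as the variance of the averaging window, measured in teeth. The quantity $\varphi\in(\frac12,K)$ will act as its center.

Finally, put $h=1/m$, $u=w/m$ and $x_a=a/m-\gamma$. Then $b_a=\beta-x_a-u_a$, and $R_a=R(x_a,w_a)$, where
$$R(x,w)=\frac{1+\eta x-\chi(w)(\theta x+\xi u)}{1+\eta(x+h)}.\tag{2}$$

## 4 Overview of results

Our first theorem holds for all parameters.

**Theorem 1.** *Let $g=(g_a)$ be any real sequence indexed by the states. Then $E[g]$ has at most $\mathrm{pk}(g)$ peaks as a function of $r\in(0,\infty)$, and also as a function of $p_1\in(0,1)$. Wastage has at most $K-1$ peaks in $r$, and at most $K$ peaks in $p_1$.*

Neither bound on wastage can be improved. We have not optimized the constants below.

**Theorem 2.** *Consider a divisible system. If $mp_2\ge4000K$, then $W$ has exactly $K-1$ peaks in $r$. If $m\ge16000K$ and $r=m$, then $W$ has exactly $K$ peaks in $p_1$.*

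To describe wide windows we need some constants. Let $q=mp_2/\bar m$, and set
$$W_\infty=\frac{q(m-1)}2,\qquad V=\frac{q(m^2-1)}{12}+\frac{q(1-q)(m-1)^2}{4},\qquad U=\frac{q(1-q)(m-1)^2(m-2)}{24},$$
$$V_2=\frac{qV}2-p_2U,\qquad V_1=V-V_2,\qquad A=\frac{p_2V_2}{\bar m},\qquad B=\frac{p_1V_1}{m\bar m}+\frac{p_1p_2m^2}{720K}.$$
Since $p_2(1-q)=p_1q/m$, we have $0<V_2\le qV/2$. For fixed $p_2$ and $m\to\infty$, we have $A\asymp m$ and $B\asymp1+m^2/K$.

From here on, implied constants depend only on $p_2$ unless we say otherwise, and $c$ denotes a positive constant. A subscript $*$ denotes evaluation at a real base point $\beta_*$.

**Theorem 3.** *Fix $p_2$. Consider a divisible system and a point $\beta_*\in(0,K)$ at which $v_*$ is sufficiently large. There is an analytic function $T$ on the complex disc $|\beta-\beta_*|\le L_*/10$ with the following properties.*

*(a) Throughout this disc,*
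$$T=W_\infty+\frac A\beta+\frac B{K-\beta}+O\!\left(\frac{m^2}{\beta_*^2}+\frac1{L_*\sqrt{v_*}}\right).$$

*(b) On the complex disc $|\beta-\beta_*|\le2$, we have $W-T=O(me^{-cv_*})$.*

*(c) If $v_*\to\infty$ and $v_*/m\to0$, then uniformly on this smaller disc,*
$$W-T=-\frac m\pi\,e^{-2\pi^2v_*}\big(\sin2\pi\varphi+o(1)\big).$$

Comparing the slopes of these two parts leads to our main result.

**Theorem 4.** *Fix $p_2$. Let $P$ be the number of peaks of $W$ in $r$ for a divisible system, and let*
$$K_c=\frac4{\pi^2}\,\bar m\ln m,\qquad \zeta=\min\big\{1,\ (\log_m(K/K_c))^+\big\}.$$

*(a) For each $\epsilon>0$ and all sufficiently large $m$, we have $P=K-1$ whenever $K\le(1-\epsilon)K_c$.*

*(b) As $m\to\infty$, uniformly in $K\ge1$,*
$$P=K-\sqrt{K(K-K_c)^+}+\frac{\zeta}{8}K_c+o(K_c).$$

In particular, the maximum of $P$ over all cluster sizes is asymptotic to $K_c$.

Theorem 3 also applies when $m$ is fixed.

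**Corollary 1.** *Fix $m\ge2$ and $p_2$, and let $n=Km\to\infty$. Uniformly for $r$ in compact subsets of $(0,\infty)$,*
$$n\,\frac{dW}{dr}\to\frac{p_1V_2}{\bar m}\left(1-\frac{r_{\min}^2}{r^2}\right),\qquad\text{where }\ r_{\min}=\sqrt{\frac{mp_2V_1}{p_1V_2}}>\sqrt2 .$$

## 5 Upper bounds: Proof of Theorem 1

Two operations on a sequence cannot increase $\mathrm{pk}$. The first is deleting an entry. The second is inserting, between two adjacent entries, a value weakly between them. Indeed, an alternating subsequence that uses the new value can use its larger or smaller neighbor instead.

Consequently, we may replace an entry by an average of itself and a neighbor. We may also replace a block of consecutive entries by one weighted average.

**Lemma 1.** *Let $\pi_0,\dots,\pi_d>0$, and let $\phi_a(z)=\prod_{i<a}(z-t_i)$ with all $t_i\le0$. Then*
$$f(z)=\frac{\sum_a\pi_ag_a\phi_a(z)}{\sum_a\pi_a\phi_a(z)}$$
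*has at most $\mathrm{pk}(g)$ peaks on $(0,\infty)$.*

*Proof.* Take $0<z_1<\dots<z_N$. Run Horner's scheme at $z_1$. That is, set $\pi'_d=\pi_d$ and $g'_d=g_d$, and for $a=d-1,\dots,0$ set
$$\pi'_a=\pi_a+(z_1-t_a)\pi'_{a+1},\qquad \pi'_ag'_a=\pi_ag_a+(z_1-t_a)\pi'_{a+1}g'_{a+1}.$$
Each step replaces an entry by an average of itself and its current right neighbor. Moreover,
$$\sum_a\pi_a\phi_a(z)=\pi_0'+\sum_{a\ge1}\pi'_a(z-z_1)\phi_{a-1}(z),$$
and likewise for the numerator. So $f(z_1)=g_0'$, and $f$ again has the stated form, with data $\pi',g'$ and nodes $z_1,t_0,\dots,t_{d-2}$.

All the new nodes are below $z_2$. Duplicate $g'_0$, set the first copy aside, and repeat the procedure at $z_2$, then at $z_3$, and so on. Using only the two operations, we reach a sequence that begins with $f(z_1),\dots,f(z_N)$. ∎

### 5.1 Varying the rate ratio

If $b_a\ge1$, then by (1), $R_a$ is a positive multiple of $r-t_a$ for some $t_a\le0$. If $b_a=0$, then $R_a$ does not depend on $r$. The states with $b_a=0$ therefore have fixed relative weights, and we merge them into one final entry. Lemma 1 now applies with $z=r$.

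The sequence $w$ rises at exactly $K$ steps, namely those at which $b$ drops. After the merge, the last of these is the final step, and a peak cannot follow it. So $W$ has at most $K-1$ peaks.

### 5.2 Varying the class mix

Let $z=p_2/p_1$. By (1), $R_a$ equals $\chi_a/z$ times a positive number that does not depend on $p_1$. Hence $\mathfrak p_a/\mathfrak p_{a+1}$ is a positive multiple of $z/\chi_{a+1}$. This is $z+1$ if state $a+1$ is blocking, and $z$ otherwise.

Lemma 1 thus applies to the states in reverse order. Since $\mathrm{pk}(w)\le K$, this completes the proof. ∎

## 6 Sharpness: Proof of Theorem 2

Call $\beta$ a *high point* if $\varphi\in\mathbb Z-\frac14$, and a *low point* if $\varphi\in\mathbb Z+\frac14$. These points alternate. There are $K$ high points, with a low point between each consecutive pair.

**Lemma 2.** *Suppose that $s:=L/(mp_2)\le1/16000$. Then $W>m/2$ at a high point, and $W<m/2$ at a low point.*

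*Proof.* Normalize so that $\mathfrak p_a=\chi_aF_a$, and put $F_{n+1}=0$. By (2), for $0\le a\le n$,
$$(a+1)F_{a+1}-aF_a=-m\gamma\theta\,\mathfrak p_a\,(x_a+\alpha u_a).$$
Summing gives $E[x+\alpha u]=0$. In particular $E[x]\le0$, so $E[a]\le m\gamma$. Multiplying by $x_a$ and summing by parts gives
$$E[x(x+\alpha u)]=\frac{1}{m^2\gamma\theta}\sum_aaF_a\le s .$$

Suppose that $\varphi=j+\frac14$. Put $k=b-j$, $t=k+u$ and $Y=-(x+\alpha u)$. Then
$$Y=(1-\alpha)t+\alpha\big(k+\tfrac12\big)-\tfrac14,\qquad E[Y]=0,\qquad E[tY]\le s.$$
Let $t_0=(\frac14-\frac\alpha2)^+/(1-\alpha)\in[0,\frac14]$. Then $(t-t_0)Y\ge0$ in every state, and its mean is at most $s$. Split the states into three events:

- $\mathcal L=\{k<0\}$, on which $Y\le-(\frac14+\frac\alpha2)$.
- $\mathcal M=\{k=0,\ u<0.3\}$, on which $Y\le\frac13(\frac14+\frac\alpha2)$.
- The remainder $\mathcal R$, on which $Y\ge0.05$ and $t-t_0\ge0.05$.

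It follows that $E[Y;\mathcal R]\le20s$ and $\Pr(\mathcal R)\le400s$. Since $E[Y]=0$, we get $\Pr(\mathcal L)\le\frac13\Pr(\mathcal M)+80s$, and so $\Pr(\mathcal L)\le\frac14+60s$. Therefore
$$E[u]\le0.3+0.7\big(\tfrac14+460s\big)<\tfrac12 .$$

If $\varphi=j-\frac14$, take $k=j-b-1$ and $Y=x+\alpha u$, and replace $u$ by $1-u$ in the definition of $t$. The same three relations hold, so $E[1-u]<\frac12$. ∎

*Proof of Theorem 2.* We always have $L\le K/4$, so Lemma 2 applies everywhere when $mp_2\ge4000K$. As $r\to0$, which means $\beta\to K$, the distribution concentrates on $a=0$ and $W\to0$. Every high point except the first therefore has a lower value of $W$ on each side. This gives $K-1$ peaks.

If $r=m$ and $p_1$ varies, then $p_2=\beta/K$ and $s=\gamma/m\le K/m$. Now $W\to0$ at both ends, where the distribution concentrates on $a=0$ or $a=n$. This gives $K$ peaks. Theorem 1 supplies the matching upper bounds. ∎

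## 7 Trend and oscillation: Proof of Theorem 3

### 7.1 Proof sketch

The states with $w$ idle servers have $x$-values on a lattice of spacing one. We interpolate their weights by an analytic function $f_w$. Replacing each lattice sum by an integral defines the trend $T$. The difference between the sum and the integral is the oscillation.

### 7.2 Interpolating the weights

Let $\omega=p_1\eta-p_2\xi$. Indices $w\in\{0,\dots,m-1\}$ are read modulo $m$.

**Lemma 3.** *Suppose that $v_*$ is bounded below and $L_*$ is sufficiently large. There are functions $f_w(x)$, analytic for $|x|\le L_*/6$ and $|\beta-\beta_*|\le L_*/10$, such that*
$$f_{w-1}(x+h)=R(x,w)f_w(x),\tag{3}$$
$$\log f_w(x)=-\frac{x^2+\alpha x+\alpha u(1-u)}{2v}+O\!\left(\frac{1+|x|}{L_*}+\frac{|x|^3}{v_*L_*}\right),\tag{4}$$
$$\frac{f_w(x)/f_w(0)}{f_0(x)/f_0(0)}=1+k_wx+O\!\left(\frac{|x|+|x|^2}{L_*^2}\right),\tag{5}$$
*where $k_w=-p_1\theta u+\frac12\bar m\xi\omega\,u(1-u)$. The constants may depend on the lower bound for $v_*$.*

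*Proof.* Deferred to Appendix A.

On this $\beta$-disc, $|\xi/\xi_*-1|$, $|\eta/\eta_*-1|$ and $|\theta L_*-1|$ are at most $1/9$. Let $\rho=c_0L_*$ for a small constant $c_0$. By (4), $f_w(x)=O(e^{-x^2/(4v_*)})$ for real $|x|\le2\rho$. We call a term *negligible* if it is $O(e^{-cmL_*})$. The values of $f_w$ near $\pm\rho$ are negligible.

Let $E_\infty$ denote expectation under the law $\Pr(w)=\chi(w)/\bar m$. This law is uniform with probability $q$, and is an atom at zero otherwise. With $Q=w(m-1-w)/2$, it satisfies
$$E_\infty[w]=W_\infty,\qquad \mathrm{Var}_\infty(w)=V,\qquad \mathrm{Cov}_\infty(w,Q)=U.$$
Define
$$I_w=\int_{-\rho}^{\rho}f_w(x)\,dx,\qquad \bar x_w=\frac1{I_w}\int_{-\rho}^\rho xf_w(x)\,dx,\qquad T=\frac{E_\infty[wI_w]}{E_\infty[I_w]}.$$

### 7.3 The trend: part (a)

Let $\mathcal E=m^2\xi_*^2+1/(L_*\sqrt{v_*})$ be the permitted error, and let $\delta=\xi_*+1/(mL_*)$. Since $L_*\asymp mv_*$,
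$$m\delta=O(1/v_*),\qquad m^2\delta^2=O(\mathcal E),\qquad \mathcal E=O(m\delta),\qquad \xi\omega=O(m\delta^2),\qquad \frac{v_*^{3/2}}{L_*^3}=O\Big(\frac{\mathcal E}{m^2}\Big).$$

**Step 1: the means.** Compare (4) with the Gaussian integral. We get $|I_w|\asymp\sqrt{v_*}$ and $\bar x_w=O(1)$. The complex density $f_0/I_0$ has variance $v+O(v_*^{3/2}/L_*)$ and absolute $k$th moments $O(v_*^{k/2})$. Then (5) gives
$$\bar x_w=\bar x_0+k_wv+O(v_*^{3/2}/L_*^2).$$
Put $y_w=\theta\bar x_w+\xi u$ and $\kappa=\xi-p_1\theta/\bar m=q\xi-(1-q)\eta$. Then $\kappa=O(\delta)$, and
$$y_w=y_0+\kappa u+\tfrac12\xi\omega\,u(1-u)+O(\mathcal E/m^2).\tag{6}$$

**Step 2: going around the cycle.** Let $J_w=(1+\eta\bar x_w)I_w$. Multiply (3) by $1+\eta(x+h)$ and integrate. Up to a negligible term,
$$\frac{J_{w-1}}{J_w}=1-\frac{\chi(w)y_w}{1+\eta\bar x_w}.$$
The principal logarithms of these $m$ ratios sum to a multiple of $2\pi i$. Each is $O(1/L_*)$, so the sum is $O(1/v_*)$ and must be zero.

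Up to a negligible term, each logarithm equals $-\chi(w)y_w(1+O(1/L_*))$. Also $y_w-y_0=O(\delta)$ by (6). Hence $y_w=O(\delta)$, and so $\eta\bar x_w=O(\delta)$ as well. This improves the estimate to
$$\log(J_{w-1}/J_w)=-\chi(w)y_w+O(\mathcal E/m^2),$$
which gives $E_\infty[y_w]=O(\mathcal E/m^2)$.

Now $E_\infty[u]=\frac12-\frac1{2\bar m}$ and $E_\infty[u(1-u)]=\frac16+O(1/m)$. So (6) becomes
$$y_w=\kappa\Big(u-\frac12+\frac1{2\bar m}\Big)+\frac{\xi\omega}2\Big(u(1-u)-\frac16\Big)+O(\mathcal E/m^2).$$
We have $\log(J_w/J_0)=p_2\sum_{i=1}^wy_i+O(\mathcal E/m)$. By Step 1,
$$\log\frac{1+\eta\bar x_w}{1+\eta\bar x_0}=-\frac{p_1\eta u}{\bar m}+O(\mathcal E/m).$$
Subtracting yields
$$\log\frac{I_w}{I_0}=-\frac{p_2\kappa}mQ+\frac1{\bar m}\Big(\frac{p_2\kappa}2+\frac{p_1\eta}m\Big)w+\frac{mp_2\xi\omega}{12}\,u(1-u)(2u-1)+O(\mathcal E/m).\tag{7}$$

**Step 3: averaging.** Call the first term of (7) $Z$, and the sum of the next two $Z'$. Then $Z=O(m\delta)$ and $Z'=O(\delta)$, so
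$$I_w/I_0=1+Z+Z'+(e^Z-1-Z)+O(\mathcal E/m).$$
The bracket is $O(\mathcal E)$ and is symmetric under $w\mapsto m-1-w$. It is therefore uncorrelated with $w$ under the uniform law. The atom has mass $1-q=O(1/m)$, so under $E_\infty$ the covariance is $O(\mathcal E)$.

Next, $\mathrm{Cov}_\infty(w,u(1-u)(2u-1))=m/60+O(1)$. It follows that
$$\mathrm{Cov}_\infty\Big(w,\frac{I_w}{I_0}\Big)=-\frac{p_2\kappa}mU+\frac1{\bar m}\Big(\frac{p_2\kappa}2+\frac{p_1\eta}m\Big)V+\frac{m^2p_2\xi\omega}{720}+O(\mathcal E).$$
This is $O(m\delta)$, and $E_\infty[I_w/I_0]=1+O(m\delta)$. So $T-W_\infty$ equals the same expression, up to $O(\mathcal E)$.

Substituting for $\kappa$, the first two terms equal $A\xi+p_1V_1\eta/(m\bar m)$. Since $\xi\eta=(\xi+\eta)/K$, the third equals $p_1p_2m^2\eta/(720K)+O(\mathcal E)$. This proves (a).

### 7.4 The oscillation: parts (b) and (c)

Let $|\beta-\beta_*|\le2$. Now $1/v=(1+O(1/L_*))/v_*$ and $\alpha=\alpha_*+O(1/L_*)$. Hence (4) also holds with $v_*,\alpha_*$ in place of $v,\alpha$.

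By (3), we can scale $F$ so that $F_a=f_{w_a}(x_a)$ whenever $|\mathrm{Re}\,x_a|\le\rho+1$. At $\beta_*$, formula (2) gives $R_a\le1-c$ for $x_a\ge\rho/2$, and $R_a\ge1+c$ for $x_a\le-\rho/2$. Moving to $\beta$ multiplies $r$, and hence each $R_a$, by $1+O(1/L_*)$. The weights outside the window therefore decay geometrically, and their total is negligible. Thus
$$W=\frac{E_\infty[wS_w]}{E_\infty[S_w]},\qquad S_w=\sum_{\substack{b\in\mathbb Z\\|\mathrm{Re}(\beta-u-b)|\le\rho}}f_w(\beta-u-b)+\text{negligible}.\tag{8}$$
This formula needs only the hypotheses of Lemma 3.

Let $\tau=\min\{2\pi v_*,\rho/2\}$. Integrate $f_w(x)\,\pi\cot\pi(x-\beta+u)$ around a rectangle. Its horizontal sides are $\mathrm{Im}\,x=\pm\tau$. Its vertical sides lie within distance one of $\pm\rho$, halfway between poles. For small $c_0$, (4) gives
$$|f_w(y+it)|=O\big(e^{(3t^2-y^2)/(4v_*)}\big)\tag{9}$$
in the rectangle, so the vertical sides are negligible. Expand the cotangent on the horizontal sides, and move its constant term back to the real axis. This yields
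$$S_w=I_w+\sum_\pm\int_{\mathrm{Im}\,x=\pm\tau}f_w(x)\,e^{\pm2\pi i(x-\beta+u)}\big(1+O(e^{-2\pi\tau})\big)\,dx+\text{negligible}.$$

By (9), the two integrals are $O(\sqrt{v_*}\,e^{-\pi\tau/2})$. Since $\tau\ge cv_*$ and $I_w/I_0=1+O(1/v_*)$, part (b) follows.

For (c), we have $\tau=2\pi v_*$. On the horizontal sides, with $y=\mathrm{Re}\,x$, the error in (4) is
$$O\Big(\frac{v_*}m+\frac{|y|}{L_*}+\frac{|y|^3}{v_*L_*}\Big).$$
This tends to zero when $y/\sqrt{v_*}$ is bounded, and it never exceeds $y^2/(4v_*)+O(1)$. By dominated convergence, both integrals are asymptotic to their Gaussian values. Hence, uniformly in $w$,
$$S_w/I_w=1+2e^{-2\pi^2v_*}\big(\cos2\pi(\varphi-u)+o(1)\big).$$

Insert this into $W-T=E_\infty[(w-T)(S_w-I_w)]/E_\infty[S_w]$. Under $E_\infty$, the variable $u$ becomes uniform on $[0,1]$, and $T/m\to\frac12$. Part (c) now follows from
$$2\int_0^1\big(u-\tfrac12\big)\cos2\pi(\varphi-u)\,du=-\frac1\pi\sin2\pi\varphi .\qquad∎$$

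### 7.5 Proof of Corollary 1

Here $L_*\asymp v_*\asymp K$ and $d\beta/dr=O(K)$, with constants depending on $m$ and on the compact set. In terms of $r$, part (a) reads
$$n(T-W_\infty)=\frac{mp_2+p_1r}{\bar m}\Big(V_2+\frac{V_1}r\Big)+O(K^{-1/2}).$$
Cauchy's estimate lets us differentiate this in $r$. By (b), the derivative of $W-T$ is exponentially small. Finally, $V_2\le qV/2$ and $mp_2/p_1=q/(1-q)$ give $r_{\min}^2\ge(2-q)/(1-q)>2$. ∎

## 8 Counting peaks: Proof of Theorem 4

### 8.1 Below the threshold: part (a)

As in Section 6, it suffices to show that $W$ is larger at each high point than at the neighboring low points. Suppose that this fails along a sequence with $m\to\infty$.

Neighboring points are within distance one of each other, so their values of $v$ differ by $O(1/m)$. Pass to a subsequence along which $\alpha$ converges and $v$ converges in $[0,\infty]$. There are three cases.

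**Case $v\to0$.** Lemma 2 gives a contradiction.

**Case $v\to v_\infty\in(0,\infty)$.** By (4), (8) and dominated convergence, $W/m$ tends to the mean of the density on $[0,1]$ proportional to
$$e^{-\alpha u(1-u)/(2v_\infty)}\,\vartheta(\varphi-u),\qquad\text{where }\ \vartheta(t)=\sum_{k\in\mathbb Z}e^{-(t-k)^2/(2v_\infty)}.$$
By the Jacobi triple product, $\vartheta(t)$ is strictly decreasing in the distance from $t$ to $\mathbb Z$. At a low point, the density at $u\in(0,\frac12)$ therefore exceeds the density at $1-u$, and the mean is below $\frac12$. At a high point, the mean is above $\frac12$. This is a contradiction.

**Case $v\to\infty$.** We have $v\le K/(4\bar m)\le(1-\epsilon)\pi^{-2}\ln m$. By Theorem 3(c), $W-T$ is larger at the high point by at least $cm^{-1+2\epsilon}$. By Theorem 3(a) and Cauchy's estimate, $T$ changes by only $O(m/L^2)=O(1/m)$ between the two points. This is again a contradiction. ∎

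### 8.2 The two ends

Theorem 3 does not cover values of $\beta$ near $0$ or $K$. There we use a local version of Theorem 1. Let $\ell=m\sqrt{\ln m}$, and note that $\ell=o(K_c)$.

**Lemma 4.** *For large $m$ and every $K$, wastage has $O(\ell)$ peaks with $\beta<\ell$ or $\beta>K-\ell$.*

*Proof.* Deferred to Appendix B.

### 8.3 The count: part (b)

By Theorem 1 we may assume that $K>2\ell$. By Lemma 4 we need only consider $\ell\le\beta\le K-\ell$, where $v\to\infty$ uniformly.

Let $D=A\xi^2+B\eta^2$, and note that $D\ge cL^{-2}$. Apply Theorem 3 with the point under consideration as base point. The error term in (a) is $o(DL)$, so Cauchy's estimate gives
$$T'=-A\xi^2+B\eta^2+o(D),\qquad T''=2A\xi^3+2B\eta^3+o(D/L),\qquad T^{(k)}=O_k(mL^{-k}).\tag{10}$$

**Step 1: no peaks where $v$ is very large.** Choose a constant $C$ so that $me^{-cv}=o(L^{-3})$ whenever $v\ge C\ln m$. At such points, Theorem 3(b) shows that $W'$ and $W''$ satisfy the first two formulas in (10). If $W'=0$, then $A\xi^2\sim B\eta^2\sim D/2$, and so $W''\sim D\theta>0$. Such a point is not a peak.

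Let $\mathcal Z$ be the rest of $[\ell,K-\ell]$. It consists of at most two intervals, of total length $O(K_c)$. Theorem 3(c) applies throughout $\mathcal Z$.

**Step 2: at most one peak per unit length.** Fix an even integer $k>2\pi^2C$. On $\mathcal Z$, we have $T^{(k)}=O(m^{1-k})=o(me^{-2\pi^2v})$. So on the unit disc around any point of $\mathcal Z$, a nonzero constant multiple of $W^{(k)}$ equals $\sin2\pi\varphi+o(1)$.

By Rouché's theorem, $W^{(k)}$ has one zero near each point where $2\varphi\in\mathbb Z$, and no others. By Rolle's theorem, a subinterval of $\mathcal Z$ of length $s$ contains at most $2s+O(1)$ zeros of $W'$. It therefore contains at most $s+O(1)$ peaks.

**Step 3: comparing slopes.** On $\mathcal Z$,
$$W'=T'-\Delta\big(\cos2\pi\varphi+o(1)\big),\qquad\text{where }\ \Delta=2me^{-2\pi^2v}=2m^{1-8L/K_c}.$$
Also $\min\{\beta,\gamma\}=m^{1+o(1)}$ on $\mathcal Z$. For $\beta\le K/2$, this gives $D=m^{-1+o(1)}$. For $\beta>K/2$, it gives
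$$D=m^{o(1)}\big(m^{-2}+K^{-1}\big)=m^{-1-\zeta+o(1)}.$$
Put $\sigma=2$ on the first half of $(0,K)$ and $\sigma=2+\zeta$ on the second half. Then
$$\Delta/D=m^{\sigma-8L/K_c+o(1)}.$$

Fix $\epsilon>0$. Where $8L/K_c\le\sigma-\epsilon$, the sign of $W'$ alternates at the points with $2\varphi\in\mathbb Z$. Together with Step 2, this gives $1+o(1)$ peaks per unit length, up to $O(1)$ per interval.

Where $8L/K_c\ge\sigma+\epsilon$, a zero of $W'$ requires $\log(B\eta^2/(A\xi^2))=o(1)$. This logarithm is increasing on $(0,K)$, with derivative $2/L$, which is at least $c/K_c$ on $\mathcal Z$. So these zeros lie in at most two intervals of total length $o(K_c)$. By Step 2, they account for $o(K_c)$ peaks.

**Step 4: adding up.** Within either half of $(0,K)$, the set where $L\le sK_c/4$ has length
$$\tfrac12\Big(K-\sqrt{K(K-sK_c)^+}\Big).$$
For bounded $s$, changing $s$ by $\epsilon$ changes this length by $O(\sqrt\epsilon\,K_c)$. Step 2 bounds the number of peaks in the strips where $|8L/K_c-\sigma|<\epsilon$. Letting $\epsilon\to0$, we find that $P$ is the sum of the lengths for $s=1$ and $s=1+\zeta/2$, up to $o(K_c)$.

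If $K/K_c$ stays bounded, then $\zeta\to0$. If $K/K_c\to\infty$, the length is $sK_c/4+o(K_c)$. In either case, the sum agrees with the formula in (b). ∎

## 9 Lessons learned about wastage

### 9.1 Local optima are limited by the number of large jobs that fit

Whenever $K=3$, wastage has at most two peaks in $r$, however small the small jobs are. A third high point in a plot can only be a final rise as $r\to\infty$. When $n_2>n/2$ there is no peak in $r$, so the worst case over an interval of rate ratios is at an endpoint.

Theorem 1 also constrains the stability region. The boundary point for a given mix has class arrival rates $(\mu_1E[a],\mu_2E[b])$. A linear revenue function is thus the mean of a linear combination of $a$ and $b_a$. The increments of this sequence take one value at $K$ steps and another value elsewhere, so it has at most $K$ peaks. Revenue therefore has at most $K$ peaks along the boundary.

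### 9.2 Cluster size governs the oscillation

In the regime of Theorem 3(c), the oscillation has amplitude $\frac m\pi e^{-2\pi^2v}$. The largest value of $v$ is $K/(4\bar m)$. Thus $mp_2$ should be compared with $K$, rather than with a constant as [1] suggested. In the original units, teeth of height comparable to $n_2$ fade from the middle of the range once $n$ greatly exceeds $p_2n_2^2/n_1$.

For fixed $p_2$ and large $m$, Theorem 4 gives the following picture for divisible systems.

| Number $K$ of large jobs that fit | Number of peaks in $r$ |
|---|---|
| $K\le(1-\epsilon)K_c$ | exactly $K-1$ |
| $K\sim sK_c$, with $s\ge1$ fixed | $\sim\big(s-\sqrt{s(s-1)}\big)K_c$ |
| $K=m^{1+z+o(1)}$, with $0<z<1$ | $\sim\frac{4+z}8K_c$ |
| $K\ge m^2$ | $\sim\frac58K_c$ |

The last peaks to disappear are very shallow. Their height is at most $m^{-1+o(1)}$ servers. They can trap a local search on the exact formula, but for provisioning, the amplitude is the more useful quantity.

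### 9.3 In large clusters, longer large jobs can increase wastage

The broad trend reported in [1] is that wastage falls as $r$ falls. In a divisible system, $W$ does tend to zero as $r\to0$. However, Corollary 1 shows that a large enough cluster runs the other way on any fixed compact range below $r_{\min}$, such as $[\frac12,\sqrt2]$.

This holds for every $m\ge2$ and every $p_2$, including values with $1/p_2$ comparable to $m$. So the monotonicity suggested in [1] fails in large clusters. The effect is small, of order $1/n$ servers.

## 10 Conclusion and Discussion

Two-class wastage is a smoothed sawtooth, and the smoothing never adds a peak. For divisible systems with a fixed mix and a large ratio $m$ of server needs, we found to leading order how many peaks remain at every cluster size.

Our asymptotic count assumes divisibility and concerns only the rate ratio. The corresponding counts for non-divisible systems, and for peaks in the class mix, remain open. We also give no explicit rate for the $o(K_c)$ term. Finally, our proofs rely on exponential durations through (1). It would be interesting to know whether the bound $K-1$ holds when the durations have other fixed shapes and only their scale varies.

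## Appendix A Proof of Lemma 3

### A.1 Solving a difference equation

Let $g$ be analytic and bounded by $M$ on $|x|\le s$, where $s\ge4$, and let $0<d\le1$. We claim that there is an analytic function $\Gamma$ on $|x|\le s/2$ with
$$\Gamma(x+d)-\Gamma(x)=g(x),\qquad \Gamma(0)=0,\qquad \Gamma'=O(M/d).$$
Moreover, $\Gamma$ depends analytically on any parameter on which $g$ does.

By scaling, assume that $d=1$. For $|z|=s$, define
$$k_z(x)=\begin{cases}\displaystyle\sum_{j\ge1}\Big(\frac1{z+j-x}-\frac1{z+j}\Big),&\mathrm{Re}\,z\ge0,\\[2ex]\displaystyle-\sum_{j\ge0}\Big(\frac1{z-j-x}-\frac1{z-j}\Big),&\mathrm{Re}\,z<0.\end{cases}$$
The series telescope to give $k_z(x+1)-k_z(x)=1/(z-x)$. For $|x|\le s/2$, we have $|k_z'(x)|\le4\sum_{j\ge0}(s^2+j^2)^{-1}=O(1/s)$. By Cauchy's formula,
$$\Gamma(x)=\frac1{2\pi i}\oint_{|z|=s}g(z)k_z(x)\,dz$$
has the claimed properties.

### A.2 Construction

The hypothesis on $v_*$ gives $m=O(L_*)$. By (2), $\log R(x,w)=G(x)+e_w(x)$, where
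$$G(x)=\log\frac{1+\omega x}{1+\eta(x+h)},\qquad e_0(x)=\log\frac{1-\xi x}{1+\omega x},\qquad e_w(x)=\log\Big(1-\frac{p_2\xi u}{1+\omega x}\Big)\quad(w\ge1).$$
On $|x|\le L_*/2+1$, the functions $G$ and $e_0$ are $O(1)$, and $e_w=O(1/L_*)$ for $w\ge1$. Therefore
$$\Sigma(x)=e_0(x)+\sum_{i=1}^{m-1}e_{m-i}(x+ih)$$
is $O(1)$ on $|x|\le L_*/2$.

Use Section A.1 to solve $\Lambda(x+h)-\Lambda(x)=G(x)$ and $\Phi(x+1)-\Phi(x)=\Sigma(x)$. Define $f_w=\exp(\Lambda+\Phi+\psi_w)$, where
$$\psi_w(x)=\Phi(x+u)-\Phi(x)-\sum_{i=0}^{w-1}e_{w-i}(x+ih).$$
Substitution verifies (3). The case $w\ge1$ uses the equation for $\Lambda$, and the case $w=0$ uses both equations.

### A.3 Estimates

We have $\Lambda'=O(m)$ and $\Phi'=O(1)$ on $|x|\le L_*/4$. Cauchy's estimate and the two difference equations then give, on $|x|\le L_*/5$,
$$\Lambda'=mG+O(1/L_*),\qquad \Phi'=\Sigma+O(1/L_*),\qquad \Phi''=\Sigma'+O(1/L_*^2).$$
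On that disc $\psi_w=O(1)$. So on $|x|\le L_*/6$, we have $\psi_w'=O(1/L_*)$ and $\psi_w''=O(1/L_*^2)$.

For $0\le x\le1$ and $w\ge1$,
$$e_w(x)=-p_2\xi u+O(L_*^{-2}),\qquad e_w'(x)=p_2\xi\omega u+O(L_*^{-3}).$$
Also $e_0(0)=0$, $e_0'(0)=-p_1\theta$, and $\sum_{i=1}^wp_2i/m=\bar mu^2/2+O(1)$. Summing gives
$$\Sigma(0)=-\tfrac12\bar m\xi+O(1/L_*),\qquad \Sigma'(0)=-p_1\theta+\tfrac12\bar m\xi\omega+O(1/L_*^2),$$
and then
$$\psi_w(0)=-\tfrac12\bar m\xi\,u(1-u)+O(1/L_*),\qquad \psi_w'(0)=k_w+O(1/L_*^2).$$
Taylor's theorem, applied to $e^{\psi_w}$, now gives (5).

Finally, $mG(x)=-mp_2\theta x+O(1/L_*+m|x|^2/L_*^2)$. Adding the expansion of $\Sigma$, we obtain
$$(\Lambda+\Phi)'(x)=-\bar m\theta x-\tfrac12\bar m\xi+O\Big(\frac1{L_*}+\frac{|x|^2}{v_*L_*}\Big).$$
Integrate from $0$ and add $\psi_w(x)=\psi_w(0)+O(|x|/L_*)$. Since $\bar m\theta=1/v$ and $\bar m\xi=\alpha/v$, this gives (4). ∎

## Appendix B Proof of Lemma 4

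Let $M$ be a large constant, depending only on $p_2$. If $K\le10M\ell$, the lemma follows from Theorem 1, so assume that $K>10M\ell$.

Suppose that one end contains at least $4M\ell$ peaks. Choose $N=2\lceil4M\ell\rceil+1$ points in that end at which the values of $W$ alternate. Call a state *far* if $b_a$ differs by more than $3M\ell$ from the limit of $\beta$ at that end, which is $0$ or $K$.

We will construct a sequence $\tilde w$ with three properties:

- It is zero on the far states.
- It is within $\frac13$ of $w$ on all other states.
- Its mean equals $W$ at the $N$ chosen points.

Consecutive entries of $w$ are distinct integers, so $\tilde w$ rises at most $3M\ell+1$ times. Its mean has at least $4M\ell$ peaks, which contradicts Theorem 1.

### B.1 Choosing a block of states

We choose a variable $z$ for which the $N$ points lie in $(0,1]$. We also choose a block of $N$ consecutive states, none of them far, listed moving away from the end. Let $\Omega_k(z)$ be the weight $F$ of the $k$th state of the block, relative to the first, for $0\le k<N$. Write $\rho_k=\Omega_{k+1}/\Omega_k$. We need two properties.

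1. Each $\rho_k$ has the form $c_k(z-s_k)/(1+\tau_kz)$, with $|s_k|\le1$ and $|\tau_k|\le\frac18$. On the circle $|z|=4$, it satisfies $|\rho_k|\ge c$.
2. Relative to the first state of the block, the far weights are analytic on $|z|\le4$, and their moduli sum to at most $e^{-m\ell}$.

**The end $\beta>K-\ell$.** Define $z$ by $p_1r/p_2=zm\ell/(K-\ell)$, and take the block $a=0,\dots,N-1$. On the block, $b_a/(K-\ell)\in[\frac12,2]$ and $a=O(\ell)$. So for large $m$, property 1 follows from (1), with $\tau_k=0$.

For every $a$ and $|z|\le4$, we have $|R_a|\le p_1(a+S)/(a+1)$, where $S=8m\ell/p_1$. Far states have $a\ge2Mm\ell$. Their relative weights therefore sum in modulus to at most
$$\sum_{a\ge2Mm\ell}\binom{a+S-1}{a}p_1^a\le p_1^{Mm\ell}\,(1-\sqrt{p_1})^{-S}.$$
This is at most $e^{-m\ell}$ when $M$ is large.

**The end $\beta<\ell$.** Define $z$ by $p_1r/p_2=m(K-\ell)/(\ell z)$, so that
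$$\frac1{R_a}=\frac{(a+1)z}{(1-\chi_a)az+\chi_am(K-\ell)b_a/\ell}.$$
Start the block at the largest $a$ with $b_a\ge M\ell$, and move downward in $a$.

Whenever $b_a\ge M\ell$, the constant term of the denominator is at least $p_2Mn/2$. For large $M$, any pole therefore has modulus at least $8$, and $|1/R_a|\le\frac12$ on $|z|\le4$. The far states are at least $Mm\ell$ steps from the start of the block, which gives property 2. On the block, $b_a\le2M\ell$ and $a\ge n/2$, so $|1/R_a|\ge1/(M+2)$ on $|z|=4$. This gives property 1.

### B.2 Moving the far contribution into the block

Write $\|\cdot\|$ for the supremum on $|z|\le4$. Let $H(z)$ be the sum of $\chi_aw_aF_a$ over the far states, divided by the weight $F$ of the first state of the block. By property 2, $\|H\|\le me^{-m\ell}$.

Let $d(z)=\prod_{k\le N-2}(1+\tau_kz)$. Let $\Pi$ be the polynomial of degree less than $N$ that agrees with $dH$ at the chosen points. By Cauchy's formula, a divided difference of $dH$ of order $k$ is at most $4\cdot3^{-k-1}\|dH\|$. Newton's interpolation formula then gives $\|\Pi/d\|\le e^{O(N)}\|H\|$.

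Set $H_0=\Pi/d$. For $k\le N-2$, set
$$\epsilon_k=H_k(s_k),\qquad H_{k+1}=(H_k-\epsilon_k)/\rho_k .$$
Each step removes one factor from the denominator and lowers the degree bound on the numerator by one. So $H_{N-1}$ is a constant $\epsilon_{N-1}$, and $\Pi/d=\sum_k\epsilon_k\Omega_k$. The numbers $\epsilon_k$ are real.

By the maximum principle and property 1, $\|H_{k+1}\|\le(2/c)\|H_k\|$. Since $N=O(\ell)$,
$$|\epsilon_k|\le m\,e^{O(\ell)-m\ell}\to0 .$$

Define $\tilde w_a=0$ on the far states, $\tilde w_a=w_a+\epsilon_k/\chi_a$ on the $k$th state of the block, and $\tilde w_a=w_a$ elsewhere. At each chosen point, $\sum_k\epsilon_k\Omega_k=H$, so the added terms exactly replace the far contribution. For large $m$, the sequence $\tilde w$ has all three required properties. ∎
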